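# Approximating the Arithmetic-Harmonic Cut: An Algorithm and Nearly Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The arithmetic-harmonic cut problem, AH-Cut, asks for a bipartition of a weighted graph that maximises the weight of the cut edges times the sum of the reciprocal weights of the uncut edges. Rizzi, Mahata, Mathieson and Moscato proved that it is APX-hard. We give a randomised polynomial time 0.7708-approximation. We also show, by reduction from Unique Games, that the problem is hard to approximate within a constant strictly smaller than $\alpha^2=0.77188\ldots$, where $\alpha$ is the Goemans–Williamson constant. This holds with only two fixed edge weights. The required hardness of Unique Games is Khot's conjecture, proved in a 2026 preprint of OpenAI. Without using it, we prove NP-hardness of every ratio above $121/144$, and APX-hardness for weights in $\{1,2\}$. Finally, we decide whether the optimum is at least $k$ in time $4^{\sqrt k}$ times a polynomial. The order of this exponent is optimal under the Exponential Time Hypothesis.

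## Introduction

Top-down hierarchical clustering builds a tree by repeatedly splitting a dataset in two, so it needs a measure of the quality of a split. Rizzi *et al.* [1] proposed the arithmetic-harmonic cut, which rewards both long distances between the parts and short distances inside them. Their main theorem states that AH-Cut is APX-hard and NP-complete. Their reduction uses weights that grow with the instance, and they give no approximation guarantee.

In this work we ask how well the objective can be approximated. It is a product of two quantities that each resemble Max-Cut, which suggests that the answer is $\alpha^2$. We show that a randomised algorithm comes within $0.0011$ of this value. We also show that, given the hardness of Unique Games, ratios slightly below $\alpha^2$ are already NP-hard to achieve.

### Related Results for Cut Problems

**Max-Cut.** Goemans and Williamson [2] achieve the ratio $\alpha=0.878567\ldots$, and Håstad [3] excludes ratios above $16/17$. Khot *et al.* [4] show that $\alpha$ is optimal under the Unique Games Conjecture [5]. Recent preprints prove that conjecture [6] and, directly, the optimality of $\alpha$ [7]. Substituting these results into the reduction of [1] excludes ratios above $\alpha$ for AH-Cut. We know of no stronger earlier bound.

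**Several Objectives.** Bhangale, Kopparty and Sachdeva [8] study simultaneous approximation of constraint satisfaction problems. Bhangale *et al.* [9] achieve $0.8780$ for simultaneous Max-Cut, building on [10,11]. Our algorithm combines their rounding function with the conditioning method of [10,12].

**Bounds Below $\alpha$.** Bhangale and Khot [13] prove Unique Games hardness below $\alpha$ for simultaneous Max-Cut, and Brakensiek *et al.* [14] give an integrality gap below $\alpha$ for Max Bisection. These are the closest precedents for our lower bound, and the idea of using biased variables at the critical angle comes from this line of work. Hardness for a minimum of objectives does not give hardness for a product, in which one factor can compensate for the other. The last step of our reduction is the long code method of [4], in the biased form used by Austrin [15].

### Outline of the Paper

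We first give a reduction that squares the gap of a system of two-variable equations. We then prove the main hardness theorem. The approximation algorithm and the parameterized results follow.

### Preliminaries

**Graph Notation and Problem Definition.** An instance is a simple graph $G=(V,E)$ with $m$ edges and rational weights $\omega:E\to[1,d]$. A cut $x\in\{\pm1\}^V$ has value
$$f(x)=\Big(\sum_{uv\in E:\,x_u\ne x_v}\omega(uv)\Big)\Big(\sum_{uv\in E:\,x_u=x_v}\frac1{\omega(uv)}\Big).$$
The decision version asks whether $\max f\ge k$.

A *pair system* is a finite set $V$ with two nonnegative weight functions $\omega_A,\omega_B$ on pairs of distinct elements. For $x\in[-1,1]^V$ put
$$A(x)=\sum\omega_A(uv)\frac{1-x_ux_v}2,\qquad B(x)=\sum\omega_B(uv)\frac{1+x_ux_v}2 .$$

**Gaussian Notation.** Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $\Psi=2\Phi-1$. The variables $Z,Z_1,Z_2$ are independent standard normals, and $\overline{\mathbb R}=[-\infty,\infty]$ is the compactified line. For standard normals $X,Y$ with correlation $\kappa$ and joint density $\varphi_\kappa$, put
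$$P_\kappa(t,t')=\Pr[\operatorname{sgn}(X+t)=\operatorname{sgn}(Y+t')],\qquad t,t'\in\overline{\mathbb R}.$$

Let $\theta\approx0.8105$ minimise $2(1-\theta/\pi)/(1+\cos\theta)$ on $[0,\pi)$. Set
$$\rho=\cos\theta\approx0.6892,\qquad s=1-\theta/\pi,\qquad c=(1+\rho)/2,$$
so that $\alpha=s/c$. Stationarity gives $\pi-\theta=\cot(\theta/2)$. Hence $\theta/\pi$ is irrational, since otherwise $\pi$ would be algebraic.

**Compactness.** We use the following fact.

**(C)** Let $F$ and $\Delta\ge0$ be continuous on a compact space, with $F\le0$ wherever $\Delta=0$. For every $\delta>0$ there is $K>0$ with $F\le\delta+K\Delta$.

It holds because $\Delta$ is bounded away from zero on $\{F\ge\delta\}$.

**Cited Results.** A unique game is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=uv$, where $u$ is the left endpoint. A labelling $L$ satisfies $e$ if $L(u)=\pi_e(L(v))$. The value of the game is the largest fraction of edges satisfied by one labelling.

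**(UG)** [5,6] For every $\gamma\in(0,1/2)$ there is $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

**(H)** [3] For systems of equations $y_uy_v=\pm1$ over $\{\pm1\}$, and every small $\gamma>0$, it is NP-hard to distinguish a maximum satisfiable fraction of at least $12/16-\gamma$ from one of at most $11/16+\gamma$.

**(M)** [16] Fix a distribution of full support on $\{\pm1\}^2$ with correlation coefficient $\kappa\ge0$, and fix $\xi>0$. Let $(x,y)$ consist of $R$ independent samples. There are $\tau,t_0>0$, independent of $R$, with the following property. If $F,F':\{\pm1\}^R\to[-1,1]$ have means $\Psi(t),\Psi(t')$, and all their degree-$t_0$ influences are at most $\tau$, then
$$\tfrac12\big(1+\mathbb E\,F(x)F'(y)\big)\le P_\kappa(t,t')+\xi .$$

Here the degree-$t_0$ influence of $i$ is $\sum_{S\ni i,\,|S|\le t_0}\hat F(S)^2$, in the Fourier basis of the relevant marginal. It is convex in $F$, and its sum over $i$ is at most $t_0$.

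The last result concerns rounding. Let $r(b)=0.79b+0.07b^3+0.14b^7$. Given $\pm1$ variables with means $b_i$, take standard normals $X_i$ that are jointly Gaussian with the same correlation matrix, and output the signs $\operatorname{sgn}(X_i+\Psi^{-1}(r(b_i)))$. Constant variables keep their values.

**(R)** [9, Section 3.3.6] For every distribution on $\{\pm1\}^2$, the probability that the rounded signs differ is at least $0.878$ times the probability that the original signs differ.

## Results and Discussion

### Hardness with Two Weights

Take $m$ equations $y_uy_v=z$, with $u\ne v$ and $z=\pm1$, and let $M$ be the largest number that can be satisfied together. Create vertices $(v,1)$ and $(v,-1)$ for each variable. For each equation and all $i,j\in\{\pm1\}$, join $(u,i)$ to $(v,j)$. The edge is *light* if $ij=z$ and *heavy* otherwise. Let $\omega_A$ count heavy edges and $\omega_B$ count light edges.

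**Lemma 1.** *Every $x$ with entries in $[-1,1]$ has $A+B\le4M$, and some cut has $A=B=2M$. If heavy edges have weight $d$ and light edges have weight $1$, then*
$$\max f=\tfrac4d\big(m+(d-1)M\big)^2 .$$

*Proof.* Put $y_v=(x_{(v,1)}-x_{(v,-1)})/2$. The four edges of an equation contribute
$$\sum_{i,j}\tfrac12\big(1+zij\,x_{(u,i)}x_{(v,j)}\big)=4\cdot\tfrac12(1+zy_uy_v)$$
to $A+B$. By multilinearity, $y$ can be rounded to signs without decreasing the total, so $A+B\le4M$. For an optimal assignment $y$, the cut $x_{(v,i)}=iy_v$ has $A=B=2M$. Finally, every cut satisfies
$$f=\tfrac1d(2m+dA-B)(2m+dB-A)\le\tfrac1d\Big(2m+(d-1)\tfrac{A+B}2\Big)^2,$$
with equality when $A=B$. ∎

The next lemma uses the standard replacement of vertices by clouds [17].

**Lemma 2.** *Let $c_1>c_2>0$. Suppose that, for pair systems of bounded total weight, it is NP-hard to distinguish the case that some cut has $AB\ge c_1$ from the case that every $x\in[-1,1]^V$ has $AB\le c_2$. Then for every ratio above $c_2/c_1$ there is a constant $d$ such that achieving this ratio for AH-Cut with weights in $\{1,d\}$ is NP-hard. The same ratio is NP-hard on complete graphs with three polynomially bounded weights.*

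*Proof.* With arbitrarily small constant error, round the weights to multiples of $1/N$, where $N$ is polynomial. Regard them as parallel heavy and light edges of weight $1/N$. Choose a large prime $p$ exceeding the number of these edges, and give each edge its own index $j\in\mathbb F_p$.

Replace each vertex by a copy of $\mathbb F_p^2$. For the edge $uv$ of index $j$, join $(u,y)$ to $(v,z)$ whenever $y_1z_1+y_2+z_2=j$. The resulting graph is simple.

The matrix of this relation is $p$-regular. Two distinct rows have inner product $0$ if their first coordinates agree, and $1$ otherwise. Its singular values are therefore $p$, on the constant vectors, and $\sqrt p$ or $0$ elsewhere. If a cut has average sign $x_v$ on cloud $v$, it thus cuts a fraction $(1-x_ux_v)/2\pm p^{-1/2}$ of the $p^3$ edges replacing $uv$. With weights $d$ and $1$ we obtain
$$\frac f{dN^2p^6}=A(x)B(x)+O(d^{-1}+p^{-1/2}).$$
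Every sign vector $x$ arises from a cut, so the gap is preserved up to an arbitrarily small error.

For complete graphs, let $n$ be the number of new vertices, take $d=n^6$, and give all missing pairs weight $n^3$. These pairs change each normalised factor by $o(1)$. ∎

**Theorem 3.** *AH-Cut is APX-hard with weights in $\{1,2\}$. With general weights, every ratio above $121/144$ is NP-hard to achieve.*

*Proof.* Write Max-Cut on a simple graph, which is APX-hard [18], as equations $y_uy_v=-1$. For $d=2$, Lemma 1 gives a simple graph with optimum $2(m+M)^2$. Since $M\ge m/2$, its proof converts a $(1-\varepsilon)$-approximation into a $(1-3\varepsilon)$-approximation for Max-Cut.

For the second statement, divide $\omega_A$ and $\omega_B$ by $2m$. The maximum of $AB$ is then $(M/m)^2$, both over cuts and over fractional points. Apply (H) and Lemma 2. ∎

### Hardness Below the Square of the Max-Cut Threshold

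We design a long code test in which each edge succeeds with probability $c$ for the intended solution, and with probability $s$ on average for hyperplane rounding. Most of the test forces each long code to follow a hyperplane, described by one parameter $g$. The product objective then fixes the average of $|\mu(g)|$, for a certain function $\mu$. Finally, a few edges join independent long codes. Their success depends on the square of an average rather than the average of a square, and so falls below $s$.

**Admissible Pairs.** Call $(a,b)$ *admissible* if $|a-b|<1-\rho$, $|a+b|<1+\rho$ and $ab<\rho$. Then $\nu_{a,b}(x,y)=(1+ax+by+\rho xy)/4$ is a distribution of full support on $\{\pm1\}^2$. It has means $a,b$, agreement probability $c$, and correlation coefficient
$$\kappa(a,b)=\frac{\rho-ab}{\sqrt{(1-a^2)(1-b^2)}}\in(0,1).$$
Define
$$Q(a,b)=\frac{a^2+b^2-2\rho ab}{1-\rho^2}=a^2+\frac{(b-\rho a)^2}{1-\rho^2},\quad\text{so that}\quad 1-\kappa^2=\frac{(1-\rho^2)(1-Q)}{(1-a^2)(1-b^2)}.$$
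The ellipse $Q\le1/9$ consists of admissible pairs and contains $I^2$, where $I=[-1/10,1/10]$. Let $w$ be the probability density proportional to $1-Q$ on this ellipse and zero outside it. We ignore the null set $ab=0$.

Put $\beta(a)=a/\sqrt{1-a^2}$. For $g,h\in\overline{\mathbb R}$ let
$$p_{a,b}(g,h)=P_{\kappa(a,b)}(\beta(a)g,\beta(b)h),\qquad p_{a,b}(g)=p_{a,b}(g,g).$$
This function is continuous in $(g,h)$, and
$$p_{a,b}(g,h)=p_{b,a}(h,g)=p_{-a,-b}(g,h)=p_{a,b}(-g,-h).$$
With $Z$ independent of $(X,Y)$, the variables $\sqrt{1-a^2}X+aZ$ and $\sqrt{1-b^2}Y+bZ$ have correlation $\rho$. Therefore
$$\mathbb E\,p_{a,b}(Z)=s.\tag{1}$$
From $\partial_tP_\kappa=\varphi(t)\Psi\big((t'-\kappa t)/\sqrt{1-\kappa^2}\big)$ we get $\partial_t\partial_{t'}P_\kappa=2\varphi_\kappa$ and
$$\partial_1p_{a,b}(g,h)=\beta(a)\varphi(\beta(a)g)\,\Psi\!\left(\frac{(b-\rho a)h+a(\rho-ab)(h-g)}{\sqrt{(1-a^2)(1-\rho^2)(1-Q)}}\right).\tag{2}$$

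A *correction* is a bounded measurable function $\chi$ with $\iint\chi=0$ and $\chi(a,b)=\chi(b,a)=\chi(-a,-b)$, whose support lies in $I^2$ at positive distance from the axes.

**Lemma 4.** *Let $F$ be even and continuous on $\overline{\mathbb R}$, with $\mathbb EF(Z)=0$. For every $\delta>0$ there is a correction $\chi$ with $\big|\iint\chi\,p_{a,b}(g)\,da\,db-F(g)\big|\le\delta$ for all $g$.*

*Proof.* Let $\lambda$ be a finite symmetric signed measure on $\overline{\mathbb R}$ that annihilates all the functions $\iint\chi\,p_{a,b}$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\lambda$ is a multiple of the Gaussian measure. That measure is also an annihilator, by (1). We may therefore assume $\lambda(\overline{\mathbb R})=0$ and prove $\lambda=0$.

The function $\int p_{a,b}(g)\,d\lambda(g)$ is continuous off the axes, has the symmetries of a correction, and is orthogonal to all corrections. Hence it is constant on $I^2$ minus the axes.

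Write $e_\psi=(\cos\psi,\sin\psi)$ and take $(a,b)=\frac1{10}(\cos\psi,\cos(\psi-\theta))$. Let $Y_g=(g+\sqrt{99}Z_1)/10$. The projections of $Y_ge_\psi+Z_2e_{\psi+\pi/2}$ on $e_0$ and $e_\theta$ have means $ag,bg$, variances $1-a^2,1-b^2$ and covariance $\rho-ab$. Thus
$$p_{a,b}(g)=\Pr[\psi+\Theta_g\in J].$$
Here $J$ is a fixed arc of length $\pi-\theta$ in $\mathbb R/\pi\mathbb Z$, the angle $\Theta_g$ is the direction of $(Y_g,Z_2)$, and $\Theta_{\pm\infty}=0$.

Since $\theta/\pi$ is irrational, no Fourier coefficient of $1_J$ vanishes. The signed measure $\int\operatorname{law}(\Theta_g)\,d\lambda(g)$ has mass zero and gives the same value to almost every translate of $J$. It is therefore zero. Its atom at $0$, with the symmetry of $\lambda$, shows that $\lambda$ has no mass at $\pm\infty$.

Now $\log|\cot\Theta_g|=\log|Y_g|-\log|Z_2|$. The characteristic function of $\log|Z_2|$ is $2^{it/2}\Gamma((1+it)/2)/\sqrt\pi$, which has no zeros. Hence $\int\operatorname{law}(|Y_g|)\,d\lambda=0$, and by symmetry $\int\operatorname{law}(Y_g)\,d\lambda=0$. Convolution with a Gaussian is injective, so $\lambda=0$. ∎

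A *strategy* is a measurable function $\sigma:(-1,1)\setminus\{0\}\to\overline{\mathbb R}$. Given a correction $\chi$ and $\eta>0$, put $w_A=w-\eta\chi$ and $w_B=w+\eta\chi$. Define
$$A_0(\sigma)=\iint w_A\,p_{a,b}(\sigma(a),\sigma(-b)),\qquad B_0(\sigma)=\iint w_B\,p_{a,b}(\sigma(a),\sigma(b)),$$
and let $D=2s-A_0-B_0$.

**Lemma 5.** *For every correction $\chi$ there is $\eta>0$ such that $w_A,w_B\ge w/2$ and the following hold. Every strategy has $D\ge0$. If $D(\sigma_n)\to0$, then a subsequence of $\sigma_n$ converges almost everywhere on $(-1/3,1/3)$ to a constant in $\overline{\mathbb R}$.*

*Proof.* We have $A_0+B_0=\iint H_{a,b}(\sigma(a),\sigma(b))$, where
$$H_{a,b}=w_B(a,b)\,p_{a,b}+w_A(a,-b)\,p_{a,-b}.$$
Terms of weight zero are omitted throughout. Note that $H_{a,b}(g,h)=H_{b,a}(h,g)=H_{a,b}(-g,-h)$.

Fix $(a,b)$. Use the subscript $+$ for the term whose two biases have the same sign, and $-$ for the other term. With $t=|\beta(a)|g$ and $t'=|\beta(b)|h$,
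$$H(g,h)=w_+P_{\kappa_+}(t,t')+w_-P_{\kappa_-}(t,-t').$$
Here $Q_--Q_+=4\rho|ab|/(1-\rho^2)$ and $0<\kappa_+<\kappa_-$.

The function $w/\sqrt{1-Q}$ is nonincreasing in $Q$, and strictly decreasing on the ellipse. On the support of $\chi$, the product $|ab|$ is bounded below. So for small $\eta$ we have $w_A,w_B\ge w/2$ and, for all $(a,b)$,
$$\frac{w_+}{\sqrt{1-\kappa_+^2}}\ge\frac{w_-}{\sqrt{1-\kappa_-^2}}.\tag{3}$$

If $w_+=0$ then $H=0$, so suppose $w_+>0$. Write
$$E_\kappa(x,y)=2\pi\sqrt{1-\kappa^2}\,\varphi_\kappa(x,y)=e^{-\frac{x^2+y^2-2\kappa xy}{2(1-\kappa^2)}}=e^{-\frac{x^2}2}e^{-\frac{(y-\kappa x)^2}{2(1-\kappa^2)}}.$$
For $t,t'>0$ we have $E_{\kappa_+}(t,t')>E_{\kappa_-}(t,-t')$. With (3), this gives
$$\partial_1\partial_2H>0\quad\text{on }(0,\infty)^2.\tag{4}$$

Next, $P_\kappa(t,t')-P_\kappa(t,-t')$ is the integral of $\varphi_\kappa$ over $[-t,t]\times[-t',t']$. The integral of $E_\kappa(x,y)$ over $|y|\le t'$ strictly decreases with $\kappa\in[0,1)$, because the bell curve in $y$ narrows and its centre does not move towards zero. With (3), this gives
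$$H(g,h)>H(g,-h)\quad\text{for }g,h\in(0,\infty].\tag{5}$$

We now compare with the constant strategies, as in the classical method of fields of extremals. Define the even function $U_{a,b}(g)=\int_0^g\partial_1H_{a,b}(x,x)\,dx$. By (2) it is continuous on $\overline{\mathbb R}$ and uniformly bounded. Put
$$\Delta_{a,b}(g,h)=H_{a,b}(0,0)+U_{a,b}(g)+U_{b,a}(h)-H_{a,b}(g,h).$$
This vanishes when $g=h$. For $0\le g<h$ it equals $\iint_{g\le x\le y\le h}\partial_1\partial_2H(x,y)\,dx\,dy$. By (4), (5) and the symmetries, $\Delta_{a,b}(g,h)>0$ whenever $g\ne h$ and $w_+>0$.

For fixed $a$ and $x$,
$$\int\partial_1H_{a,b}(x,x)\,db=2\int w(a,b)\,\partial_1p_{a,b}(x,x)\,db=0,$$
because by (2) the integrand is odd in $b-\rho a$. The $U$ terms therefore integrate to zero, and
$$A_0+B_0=\iint H_{a,b}(0,0)-\iint\Delta_{a,b}(\sigma(a),\sigma(b)).$$
Taking $\sigma\equiv Z$ and averaging, (1) shows that the first integral is $2s$. Hence $D=\iint\Delta_{a,b}(\sigma(a),\sigma(b))\ge0$.

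Suppose $D(\sigma_n)\to0$. Along a subsequence the integrand tends to zero almost everywhere. By compactness, $\Phi(\sigma_n(a))-\Phi(\sigma_n(b))\to0$ for almost all $(a,b)$ with $Q(|a|,|b|)<1/9$. Fix $b\in I$ for which this holds for almost all $a\in I$, and pass to a subsequence with $\sigma_n(b)\to h$. Then $\sigma_n\to h$ almost everywhere on $I$.

Since $Q(|a|,\rho|a|)=a^2$, convergence almost everywhere on $|a|<a_0$ extends to $|a|<\min(a_0/\rho,1/3)$. Finitely many such steps complete the proof. ∎

We next carry the parameter $g$ from small biases up to the bias $\sqrt\rho$, at which two independent signs agree with probability $c$. Let $q_j=\rho^{j+1/2}$, so that $q_6\approx0.0889$, and let $\mu(g)=\Psi(\beta(q_0)g)$.

For $0\le j\le4$, let $\mathcal L_j$ be the point mass at $(q_j,q_{j+1})$. Let $\mathcal L_5$ be the law of $(q_5,b)$, with $b$ uniform on $[q_6-0.01,q_6+0.01]\subset I$. All these pairs are admissible. Put $\ell_j(g,h)=\int p_{a,b}(g,h)\,d\mathcal L_j$.

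**Lemma 6.** *For every $\delta>0$ there are $\lambda_0,\dots,\lambda_5>0$ such that, for all $g_0,\dots,g_6\in\overline{\mathbb R}$,*
$$|\mu(g_0)-\mu(g_6)|+\sum_{j=0}^5\lambda_j\big(\ell_j(g_j,g_{j+1})-\ell_j(g_6,g_6)\big)\le\delta .$$

*Proof.* Under $\mathcal L_j$, the variable $\zeta=b-\rho a$ is symmetric. For finite $g,h$, the numerator in (2) is
$$\zeta\big(h-a^2(h-g)\big)+a\rho(1-a^2)(h-g),$$
and the denominator is even in $\zeta$. Since $\Psi(y+z)+\Psi(y-z)$ has the sign of $y$, the derivative $\partial_1\ell_j(g,h)$ has the sign of $h-g$. Also $\ell_j(g,\pm\infty)=\Phi(\pm\beta(q_j)g)$. Thus $\ell_j(g,h)<\ell_j(h,h)$ whenever $g\ne h$.

By (C), we can choose $\lambda_0,\dots,\lambda_5$ in turn so that, for all $g,h$,
$$|\mu(g)-\mu(h)|+\sum_{i<j}\lambda_i\big(\ell_i(g,g)-\ell_i(h,h)\big)\le\frac\delta6+\lambda_j\big(\ell_j(h,h)-\ell_j(g,h)\big).$$
Substitute $(g,h)=(g_j,g_{j+1})$ and add the six inequalities. The inner sums telescope, and the triangle inequality gives the claim. ∎

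**The Test.** Let $\bar\mu=\mathbb E|\mu(Z)|$ and $\delta=\frac1{10}\operatorname{Var}|\mu(Z)|>0$. The calculation of (1) also applies at $(q_0,q_0)$, where $\kappa=0$. It gives
$$s=\tfrac12\big(1+\mathbb E\mu(Z)^2\big)=\tfrac12(1+\bar\mu^2)+5\delta.\tag{6}$$

With this $\delta$, make the following choices in order.

1. Take $\lambda_0,\dots,\lambda_5$ from Lemma 6.
2. Take $\chi_1$ from Lemma 4 for $F(g)=|\mu(g)|-\bar\mu$.
3. Take $\chi_2$ from Lemma 4 for $F(g)=\sum_j\lambda_j(s-\ell_j(g,g))$, which has mean zero by (1).
4. Take $\eta,w_A,w_B$ from Lemma 5 for $\chi_1$.

For small $\varepsilon>0$, define the nonnegative measures
$$\mathcal A=w_A\,da\,db,\qquad\mathcal B=(w_B+\varepsilon\chi_2)\,da\,db+\varepsilon\sum_j\lambda_j\mathcal L_j .$$
Their masses are $1$ and $W-\varepsilon$, where $W=1+\varepsilon(1+\sum_j\lambda_j)$. For a random strategy $\sigma$ with finitely many outcomes, put
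$$A^*=\mathbb EA_0(\sigma),\qquad B^*=\mathbb E\int p_{a,b}(\sigma(a),\sigma(b))\,d\mathcal B+\varepsilon\,\frac{1+\big(\mathbb E\mu(\sigma(q_0))\big)^2}2 .$$

**Lemma 7.** *There is $\varepsilon>0$ such that every such random strategy has $A^*B^*\le s^2W-s\delta\varepsilon/2$.*

*Proof.* For a single strategy define
$$S=\frac{B_0-A_0}{2\eta},\qquad T=\iint\chi_2\,p_{a,b}(\sigma(a),\sigma(b))+\sum_j\lambda_j\Big(\int p_{a,b}(\sigma(a),\sigma(b))\,d\mathcal L_j-s\Big).$$
These quantities are bounded and do not depend on $\varepsilon$. We claim that, for some constant $K$, every strategy satisfies
$$T+\big|\,|\mu(\sigma(q_0))|-\bar\mu-S\,\big|\le4\delta+KD.\tag{7}$$

Otherwise, let $\sigma_n$ violate (7) with $K=n$. Then $D(\sigma_n)\to0$. By Lemma 5 we may assume that $\sigma_n\to g_6$ almost everywhere on $(-1/3,1/3)$. By compactness we may also assume that $\sigma_n(q_j)\to g_j$ for $j\le5$. By dominated convergence:

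- the limit of $S$ is within $\delta$ of $|\mu(g_6)|-\bar\mu$;
- the limit of $T$ is within $\delta$ of $\sum_j\lambda_j\big(\ell_j(g_j,g_{j+1})-\ell_j(g_6,g_6)\big)$.

By Lemma 6 the left side of (7) has limit at most $3\delta$. This contradiction proves (7).

Write $\bar D,\bar S,\bar T$ for the expectations, and put
$$Y=\bar T+\tfrac12\Big(1+\big(\mathbb E\mu(\sigma(q_0))\big)^2\Big)-s .$$
Then
$$A^*=s-\tfrac12\bar D-\eta\bar S,\qquad B^*=s-\tfrac12\bar D+\eta\bar S+s(W-1)+\varepsilon Y .$$
Let $y=\mathbb E|\mu(\sigma(q_0))|$. By (6), $(1+y^2)/2\le s-5\delta+|y-\bar\mu|$. Averaging (7) therefore gives
$$Y\le-\delta+K\bar D+|\bar S| .$$

Now $0\le\bar D\le2s$, the quantity $Y$ is bounded, and $W-1=O(\varepsilon)$. Hence, for a constant $K'$ independent of $\varepsilon$ and of the strategy,
$$\begin{aligned}A^*B^*&=(s-\tfrac12\bar D)^2-\eta^2\bar S^2+A^*\big(s(W-1)+\varepsilon Y\big)\\&\le s^2W-s\delta\varepsilon-\tfrac s2\bar D-\eta^2\bar S^2+K'\varepsilon(\bar D+|\bar S|).\end{aligned}$$
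When $K'\varepsilon\le s/2$, this is at most $s^2W-s\delta\varepsilon+K'^2\varepsilon^2/(4\eta^2)$. Every sufficiently small $\varepsilon$ works. ∎

These lemmas give our main result.

**Theorem 8.** *Given (UG), there are constants $\varepsilon_0>0$ and $d$ such that approximating AH-Cut within $\alpha^2-\varepsilon_0$ is NP-hard, even with weights in $\{1,d\}$. The same ratio is NP-hard on complete graphs with three polynomially bounded weights.*

*Proof.* Fix $\varepsilon$ from Lemma 7, and let $\xi>0$ be small. The supports of $\mathcal A$ and $\mathcal B$ are compact subsets of the open set of admissible pairs. Choose an odd measurable map $a\mapsto[a]$ into a finite grid $\mathcal K\subset(-1,1)$, with $[q_0]=q_0$. Take the grid so fine that, on these supports, $([a],[b])$ is admissible and $P_{\kappa([a],[b])}$ is uniformly within $\xi$ of $P_{\kappa(a,b)}$.

Take $\tau,t_0$ from (M) for the finitely many distributions $\nu_{[a],[b]}$. Then take a unique game from (UG), with $\gamma\le\xi$ sufficiently small in terms of all these choices.

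*Construction.* The pair system has a vertex $(v,a,x)$ for each right vertex $v$, each $a\in\mathcal K$ and each $x\in\{\pm1\}^R$. Write $x^e_i=x_{\pi_e(i)}$.

Given $(a,b)$, choose a left vertex $u$ with probability proportional to its degree, and two independent incident edges $e=uv$ and $e'=uv'$. Sample $(x,y)$ from $\nu_{[a],[b]}^{\otimes R}$. There are three kinds of pairs.

1. With $(a,b)$ weighted by $\mathcal A$, give $\omega_A$ the law of the pair $(v,[a],x^e),\ (v',-[b],-y^{e'})$.
2. With $(a,b)$ weighted by $\mathcal B$, give $\omega_B$ the law of the pair $(v,[a],x^e),\ (v',[b],y^{e'})$.
3. Add to $\omega_B$, with mass $\varepsilon$, the law of two independent copies of $(v,q_0,x^e)$. Here $e=uv$ is a uniform edge, and $x$ has independent coordinates of mean $q_0$.

Loops have total weight exponentially small in $R$, and we delete them. We may assume $R\ge1/\gamma$, since every game has value at least $1/R$, so the deletion costs at most $\xi$. The finitely many real constants can be replaced by rationals at the same cost. The construction takes polynomial time.

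*Completeness.* Given a labelling $L$ of value at least $1-\gamma$, assign the sign $x_{L(v)}$ to $(v,a,x)$. If $e$ and $e'$ are both satisfied, a pair of the first kind is cut with probability $c$, and a pair of the second kind is uncut with probability $c$. A pair of the third kind is uncut with probability $(1+q_0^2)/2=c$. Thus $AB\ge c^2W-O(\xi)$.

*Soundness.* Suppose the game has value at most $\gamma$, and let $F$ assign a number in $[-1,1]$ to each vertex. Put
$$F_{u,a}(x)=\mathbb E_{e=uv}F(v,a,x^e),$$
considered under the product measure of mean $a$. Call $u$ *bad* if some $F_{u,a}$ has a coordinate $i$ of degree-$t_0$ influence above $\tau$.

Label each bad $u$ by such an $i$. By convexity, for at least a $\tau/2$ fraction of its edges $e=uv$, the coordinate $\pi_e^{-1}(i)$ has degree-$t_0$ influence at least $\tau/2$ on $F(v,a,\cdot)$. Over all $a$, each $v$ has at most $2t_0|\mathcal K|/\tau$ such coordinates. Label $v$ by a random one. If a fraction $\xi$ of the left vertices, weighted by degree, were bad, the expected value would be at least $\xi\tau^2/(4t_0|\mathcal K|)>\gamma$. So the bad fraction is below $\xi$.

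Define a strategy $\sigma_u$ by
$$\Psi\big(\beta(a)\sigma_u(a)\big)=\mathbb EF_{u,[a]}.$$
Condition on $(a,b)$ and on a vertex $u$ that is not bad. By (M), pairs of the second kind contribute at most $p_{a,b}(\sigma_u(a),\sigma_u(b))+2\xi$.

For the first kind, apply (M) to $F_{u,[a]}$ and $y\mapsto-F_{u,-[b]}(-y)$. The latter function has mean $\Psi(\beta(b)\sigma_u(-b))$. The contribution is therefore at most $p_{a,b}(\sigma_u(a),\sigma_u(-b))+2\xi$.

By independence, the third kind contributes the last term of $B^*$ for the random strategy $\sigma_u$. Hence $A(F)\le A^*+O(\xi)$ and $B(F)\le B^*+O(\xi)$. Lemma 7 gives
$$A(F)B(F)\le s^2W-s\delta\varepsilon/2+O(\xi).$$
For small $\xi$, the ratio of soundness to completeness is strictly below $s^2/c^2=\alpha^2$. Lemma 2 completes the proof. ∎

### A Nearly Matching Approximation Algorithm

Let $\Omega=\big(\sum_e\omega(e)\big)\big(\sum_e1/\omega(e)\big)$. By the Cauchy–Schwarz inequality, $\Omega\ge m^2$.

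**Lemma 9.** *Every instance has $\max f\ge(\Omega-m)/4\ge m(m-1)/4$.*

*Proof.* In a uniformly random cut of a simple graph, any two distinct edges are cut independently, each with probability $1/2$. So $\mathbb Ef=\frac14\sum_{e\ne e'}\omega(e)/\omega(e')=(\Omega-m)/4$. ∎

**Theorem 10.** *AH-Cut has a randomised polynomial time algorithm whose expected value is at least $0.7708$ times the optimum.*

*Proof.* Assume $m\ge2$, as otherwise $f=0$. Let $\omega_A,\omega_B$ be the probability distributions on edges proportional to $\omega$ and $1/\omega$. Then $f=\Omega AB$, and Lemma 9 gives $\max AB\ge1/8$. It therefore suffices to achieve $0.878^2\max AB$ up to an arbitrarily small additive constant.

First consider a distribution $\nu$ of four signs, and apply the rounding of (R). The law of the output is continuous in $\nu$. Indeed, a coordinate whose mean tends to $\pm1$ becomes deterministic, because $r(\pm1)=\pm1$. For the other coordinates, the thresholds and correlations converge.

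Let $\mathcal E$ be the event that the first two signs differ and the last two agree. Let $\mathrm I(\nu)$ be the mutual information between the two pairs. If $\mathrm I(\nu)=0$, the two rounded pairs are independent. Since $r$ is odd, negating one variable shows that (R) also holds for agreement. By (C), for every $\xi>0$ there is $K$ such that, for all $\nu$,
$$\Pr[\text{the output lies in }\mathcal E]\ge0.878^2\,\nu(\mathcal E)-\xi-K\,\mathrm I(\nu).\tag{8}$$

Fix a large integer $N$, and maximise the quartic polynomial $AB$ over the sum-of-squares relaxation of $\{\pm1\}^V$ of degree $4N+8$. Its value is at least $\max AB$. A solution gives consistent distributions on all sets of at most $2N+4$ vertices. After conditioning on at most $2N$ vertices, its covariance matrix is still positive semidefinite [10,12].

Choose $t$ uniformly from $\{0,\dots,N-1\}$, and choose independent edges $e_1,\dots,e_t$ from $(\omega_A+\omega_B)/2$. Sample the signs of their endpoints from the local distribution, and condition on them. Then round all vertices together, using the conditional means and covariances.

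Write $x_e$ for the pair of signs on $e$, and let $e,e'$ be further independent samples from $(\omega_A+\omega_B)/2$. For fixed $t$, the expected conditional mutual information of $x_e$ and $x_{e'}$ is the drop in the expected conditional entropy of $x_e$ when $t$ increases by one. These drops sum to at most $\ln4$. So the expected information, averaged over $t$, is at most $(\ln4)/N$. For $(e,e')$ drawn from $\omega_A\times\omega_B$, it is at most four times this.

For any cut, $AB$ is the probability under $\omega_A\times\omega_B$ that $e$ is cut and $e'$ is uncut. Apply (8) to the conditional law of $(x_e,x_{e'})$ and average. The output satisfies
$$\mathbb E[AB]\ge0.878^2\max AB-\xi-\frac{4K\ln4}N .$$
Since $0.878^2=0.770884$, suitable constants $\xi$ and $N$ give the theorem. ∎

### Fixed-Parameter Tractability

The exponential factor in the algorithm of [1] is $2^{O(dk)}$. Lemmas 1 and 9 remove $d$ and determine the order of the exponent.

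**Theorem 11.** *AH-Cut can be decided in time $4^{\sqrt k}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, this factor cannot be replaced by $2^{o(\sqrt k)}$, even for weights in $\{1,2\}$.*

*Proof.* If $m(m-1)/4\ge k$, answer Yes by Lemma 9. Otherwise $m<2\sqrt k+1$. After fixing one vertex in each component, at most $2^m$ cuts remain, and we try them all.

By the sparsification lemma [19] and the standard linear size reductions, the hypothesis excludes $2^{o(m)}$ time for Max-Cut on simple graphs with $m$ edges. Lemma 1 converts a Max-Cut target $M_0\le m$ into the target $k=2(m+M_0)^2\le8m^2$. ∎

### Conclusion

Given (UG), and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the ratios achievable for AH-Cut in randomised polynomial time is at least $0.7708$ and strictly below $\alpha^2<0.7719$. We have not determined its exact value, and our proof gives no numerical value for $\varepsilon_0$. The hard instances need not be metric, so the case of complete graphs satisfying the triangle inequality is not settled here.

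## Materials and Methods

Only Theorem 8 relies on (UG). Only Theorem 10 relies on (R), whose published proof is computer assisted. As usual, the semidefinite program is solved and the Gaussian variables are sampled to finite precision. The slack between $0.770884$ and $0.7708$ absorbs the resulting error.
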